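\documentclass[pre,onecolumn,amsmath,amssymb]{revtex4-2}

\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Qp}{\mathbb{Q}_p}
\newcommand{\Zp}{\mathbb{Z}_p}
\newcommand{\norm}[1]{\Vert #1\Vert_p}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ee}{\mathbf{e}}

\begin{document}

\title{Log-periodic tails and the shape of large finite avalanches in the active phase of
$p$-adic neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In Z\'u\~niga-Galindo's $p$-adic version of the Buice--Cowan spike model, the coupling
between neurons decays as the power $-(N+\sigma)$ of their hierarchical distance. In the
active phase an avalanche has a positive probability of never stopping. We ask what the
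large avalanches that do stop look like. We assume that there is no external input, that the
firing rate is bounded, nondecreasing and concave, vanishing at the origin with a finite
positive slope, and that the coupling is positive, nonincreasing and asymptotic to the power
law. For all $p$, $N$ and $\sigma>0$, and throughout the active phase, we prove three
results about the stochastic model itself. First, the probability of a finite size larger
than $s$ is $\exp[-(1+o(1))I(s)]$, where $I(s)$ is $s^{N/(N+\sigma)}$ times an explicit
periodic function of $\ln s$. The periodic function has corners, and its shape depends only
on $p$, $N$ and $\sigma$. Discrete scale invariance thus appears at leading order, and the
rescaled logarithm of the tail has no limit. Second, for $s$ away from the corners, such an
avalanche fills a single ball of the hierarchy, and the radius of this ball is multiplied by
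$p$ at each corner. Third, the logarithm of the probability of a finite duration larger than
$t$ is of order $-t$ for $\sigma\le N$ and of order $-t^{N/\sigma}$ for $\sigma>N$. The
proofs rest on a log-supermodularity inequality for the extinction probability and use
neither duality nor perturbation theory.
\end{abstract}

\maketitle

\section{Introduction}

Cortical activity propagates in cascades, the neuronal avalanches of Beggs and
Plenz~\cite{BeggsPlenz2003}, and it has been proposed that the network carrying them is made
of nested, self-similar modules~\cite{Sporns2006}. Buice and Cowan
(B-C)~\cite{BuiceCowan2007} described the cascades by a Markov process, the effective spike
model. Z\'u\~niga-Galindo~\cite{ZG,ZGshort} brought in the modules by indexing the neurons
with points of $\Qp^N$ and letting the coupling decay as $\norm{x-y}^{-N-\sigma}$. His field
theory has upper critical dimension $2\sigma$, and his estimates and simulations indicate
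that the network is small-world when $\sigma<N$.

As Ref.~\cite{ZG} points out, a Euclidean network with power-law coupling can share both
features. The property that singles out the hierarchy is discrete scale invariance. It
appears there as a log-periodic factor in a one-loop integral, with a relative amplitude of
about $5\times10^{-11}$ for $p=2$ and $N=\sigma=1$. The size of such effects in avalanche
statistics is left open.

That analysis concerns the vicinity of the critical point. In the active phase, a fraction
$\theta>0$ of the avalanches never ends. This paper is about the others. \emph{How does a
supercritical hierarchical network produce a large avalanche that stops by itself, and with
what probability?} In the neural reading, such an event is a caricature of a self-terminating
focal seizure. We show that the hierarchy is visible in the leading term of the answer.

\paragraph*{Finite clusters in supercritical models.}
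For supercritical Bernoulli percolation on $\mathbb Z^d$, the probability of a finite cluster
of size at least $s$ has a logarithm of order $-s^{(d-1)/d}$~\cite{ADS1980,KestenZhang1990}.
The Wulff construction shows that the rescaled logarithm converges and identifies the shape
of the cluster; see Ref.~\cite{ACC1990} for $d=2$ and Ref.~\cite{Cerf2000} for $d=3$. For
long-range percolation, the order of the logarithm has been found in a wide range of regimes
by Jorritsma, Komj\'athy and Mitsche~\cite{JKM1,JKM2} and in later
work~\cite{MorenoKomjathy2026,Exterior2026}. For the supercritical nearest-neighbor contact
process on $\mathbb Z^d$, finite lifetimes have an exponential tail~\cite{Liggett1999}, and
the logarithm of the mean lifetime in a box, divided by the volume, has a positive
limit~\cite{DurrettSchonmann1988,Mountford1999}; see also Ref.~\cite{SchapiraValesin}. On the
hierarchical group, Athreya and Swart~\cite{AthreyaSwart2010} gave conditions for the contact
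process to have an active phase. We know of no earlier estimate for large finite avalanches
in the active phase of a hierarchical network.

\paragraph*{Results and comparison with earlier work.}
We assume a bounded concave firing rate without external input, and a nonincreasing coupling
asymptotic to a power law; the precise hypotheses are (F) and (W) of Sec.~\ref{sec:model}.
The only other assumption is $\theta>0$. Theorem~\ref{thm:size} states that
\begin{equation}
-\ln\PP(s<S<\infty)=(1+o(1))\,\min_{k\in\mathbb Z}
\big[\gamma\,p^{kN}+\theta\,c_\infty\,p^{-k\sigma}s\big],\qquad s\to\infty .
\label{eq:intro}
\end{equation}
Here $S$ is the number of spikes in the avalanche, $c_\infty$ is explicit, and $\gamma>0$ is
the exponential growth rate, per neuron, of the lifetime of an isolated ball. The right-hand
side is $s^{N/(N+\sigma)}$ times a nonconstant periodic function of $\ln s$. In contrast with
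the Wulff construction, there is therefore no limiting constant. Table~\ref{tab:amp} shows
the size of the oscillation.

Theorem~\ref{thm:shape} shows that, away from the values of $s$ at which the minimizing $k$
changes, the avalanche fills one ball of radius $p^k$. Its extent is thus quantized.
Reference~\cite{ZG} suggested that large avalanches at geometrically spaced scales could come
from pattern-forming instabilities, which need inhibition. Here the scales are selected in a
purely excitatory network. Theorem~\ref{thm:duration} gives the order of the logarithmic tail
of finite durations. The tail changes from exponential to stretched exponential at
$\sigma=N$, the small-world threshold of Ref.~\cite{ZG}.

\begin{table}[t]
\caption{Relative amplitude of two log-periodic functions for $N=\sigma=1$. The first row
is quoted from Ref.~\cite{ZG} and concerns the approach to criticality. The second is
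$(\max\Upsilon-\min\Upsilon)/(\max\Upsilon+\min\Upsilon)$ for the function $\Upsilon$ of
Eq.~\eqref{eq:Upsilon}, which multiplies the \emph{logarithm} of the size tail in the active
phase.}
\label{tab:amp}
\begin{ruledtabular}
\begin{tabular}{lcccc}
 & $p=2$ & $p=7$ & $p=31$ & $p=101$\\
\hline
One-loop Ginzburg integral & $5\times10^{-11}$ & $2\times10^{-3}$ & $0.07$ & $0.24$\\
Finite avalanches, active phase & $0.029$ & $0.20$ & $0.48$ & $0.67$\\
\end{tabular}
\end{ruledtabular}
\end{table}

\paragraph*{Method.}
The usual tools for the contact process rely on additivity and self-duality, which are not
available for a general concave firing rate. We use instead the log-supermodularity of the
extinction probability. For percolation and the contact process, inequalities of this kind
are due to Belitsky, Ferrari, Konno and Liggett~\cite{BFKL1997}, van den Berg and
Kahn~\cite{vdBK2001}, and van den Berg, H\"aggstr\"om and Kahn~\cite{vdBHK2006}. We extend
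the inequality to the spike model and turn it into a drift estimate. The estimate shows that
survival forces isolated balls to live long, a statement in the spirit of Bezuidenhout and
Grimmett~\cite{BG1990}. It also provides test functions that are products over blocks. The
idea of describing a hierarchical process by such products is taken from
Ref.~\cite{AthreyaSwart2010}.

\paragraph*{Organization of the paper.}
Section~\ref{sec:model} defines the model, and Sec.~\ref{sec:results} states the theorems.
Section~\ref{sec:returns} contains the drift estimate. Section~\ref{sec:lifetime} constructs
$\gamma$, and Sec.~\ref{sec:silence} shows that a ball inside the infinite network can be
silenced at the cost $\gamma$ per neuron. Sections~\ref{sec:sizes}--\ref{sec:durations} prove
the three theorems, and Sec.~\ref{sec:discussion} lists open problems. Two proofs are given
in the appendices.

\paragraph*{Mathematical format.}
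The paragraph entitled ``Physical picture'' is heuristic and is not used in the proofs. Apart
from standard facts on Markov chains, the proofs of the theorems use only the FKG
inequality~\cite{FKG1971}, which is recalled in Appendix~\ref{app:fkg}.

\section{The $p$-adic effective spike model}\label{sec:model}

\subsection{Neurons, couplings and avalanches}

The neurons are the points of $\Lambda=\Qp^N/\Zp^N$. This is the infinite-depth version of
the network simulated in Ref.~\cite{ZG}. Distinct neurons are at distance $\norm{x-y}=p^k$
for some $k\ge1$. The ball $B_k(y)$ of radius $p^k$ about $y$ is called a \emph{$k$-ball}.
It has $n_k=p^{Nk}$ neurons, and the $k$-balls partition $\Lambda$. We write $B_k=B_k(0)$.
We assume the following.
\begin{itemize}
\item[(W)] The coupling is $w(x,y)=w_k$ for $\norm{x-y}=p^k$, where $w_1\ge w_2\ge\dots>0$
and $w_k\,p^{k(N+\sigma)}\to C_w\in(0,\infty)$, with $\sigma>0$. The self-coupling $w(x,x)$
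is a nonnegative constant.
\item[(F)] The firing rate $f:[0,\infty)\to[0,\infty)$ is nondecreasing and concave, with
$f(0)=0$, $0<f'(0)<\infty$ and $\kappa=\sup f<\infty$.
\end{itemize}
The prototype $f(z)=f_{\max}(1-e^{-z/s_0})$ of Ref.~\cite{ZG} satisfies (F). We choose the
unit of time so that effective spikes decay at rate $1$.

A configuration $\eta:\Lambda\to\mathbb N$ has finite support and counts the effective spikes
of each neuron. Let $|\eta|=\sum_x\eta(x)$, let $\#\eta$ be the number of neurons with
$\eta(x)>0$, let $\eta_B$ be the restriction of $\eta$ to $B$, and let $\ee_x$ be a single
spike at $x$. With the input $(w\eta)(x)=\sum_yw(x,y)\eta(y)$, the generator is
\begin{equation}
\LL u(\eta)=\sum_x f\big((w\eta)(x)\big)\big[u(\eta+\ee_x)-u(\eta)\big]
+\sum_x\eta(x)\big[u(\eta-\ee_x)-u(\eta)\big].
\label{eq:generator}
\end{equation}
The \emph{isolated} process in a ball $B$ has the generator $\LL_B$ obtained by restricting
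both sums to $x\in B$.

An avalanche is the process $(\eta_t)$ started from $\ee_0$. Its size $S$ is the total number
of spikes, and its duration $T$ is the extinction time. We also use
\begin{equation*}
L=\int_0^\infty|\eta_t|\,dt,\qquad X=\int_0^\infty\#\eta_t\,dt,\qquad T\le X\le L .
\end{equation*}
The total rate is at most a constant times $|\eta|$, so the process does not explode. Hence
$S$, $T$, $X$ and $L$ are almost surely all finite or all infinite. Let
$q(\eta)=\PP_\eta(S<\infty)$ and $\theta=1-q(\ee_0)$. The \emph{active phase} is defined by
$\theta>0$. For the isolated process in $B_k$ started from $\ee_0$ we write $T_k$, $X_k$ and
$L_k$.

The linear rate at which a spike at $y$ triggers spikes outside a set $A$ is
\begin{equation}
m(y,A)=f'(0)\sum_{x\notin A}w(x,y).
\end{equation}
We put $\bar m=m(0,\varnothing)$ and $m_k=m(0,B_k)$. By (W),
\begin{equation}
m_k=(1+o(1))\,c_\infty\,p^{-k\sigma},\qquad c_\infty=f'(0)\,C_w\,\frac{1-p^{-N}}{p^\sigma-1}.
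\end{equation}
With $b=\sigma/N$ we have $m_k\asymp n_kw_k\asymp n_k^{-b}$. The letters $c$ and $C$ denote
positive constants that depend only on the model; further dependence is shown by a subscript.
When $k$ is clear we write $n$ for $n_k$.

\subsection{Elementary facts}

\paragraph*{Graphical construction.}
Give each neuron a Poisson process of candidate spikes of rate $\kappa$. Each candidate has an
exponential lifetime of mean $1$ and a uniform mark in $[0,\kappa]$, and it is accepted if its
mark is at most the current firing rate. This couples all the processes, monotonically in the
initial state and in the domain. Isolated processes in disjoint balls are independent. Given
the isolated process $\eta^B$ in $B=B_k$, the full process with the same initial state
coincides with it up to time $t$ with probability at least
\begin{equation}
\exp\Big(-m_k\int_0^t|\eta^B_r|\,dr\Big).
\label{eq:noleak}
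\end{equation}
The lifetimes of the accepted spikes, in order of birth, may be regarded as the first terms of
an infinite sequence of independent exponential variables.

\paragraph*{Poisson domination.}
Let $\xi_k$ be the random configuration on $B_k$ with independent Poisson entries of mean
$\kappa$. The configuration $\zeta_t$ of all candidates in $B_k$ that were born after time $0$
and are alive at time $t$ is stochastically dominated by $\xi_k$. The number of candidates
alive at some moment of a unit time interval is Poisson with mean at most $2\kappa n$. Hence
for every $K'$ there is a $K$ such that
\begin{equation}
\PP\Big(\sup_{r\le t}|\eta^B_r|>Kn\Big)\le(1+t)\,e^{-K'n}
\label{eq:crowd}
\end{equation}
for the isolated process started from $\ee_0$ or from $\xi_k$. The same bound holds for
$\zeta$.

\paragraph*{Total firing rate.}
Fix $i$ with $m_i\le1/2$. Bounding $f$ by $\kappa$ on the $i$-balls that meet the support of
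$\eta$, and by its tangent at the origin elsewhere, gives
\begin{equation}
\sum_xf\big((w\eta)(x)\big)\le C_0\,\#\eta+\tfrac12|\eta|,\qquad C_0=\kappa n_i .
\label{eq:totalrate}
\end{equation}

\paragraph*{Test functions.}
Suppose $\Psi\ge0$ satisfies $\mathcal G\Psi\le-\Theta\Psi$ before a stopping time $\tau$,
where $\mathcal G$ is the generator of the process. Then
$\Psi(\eta_t)\exp\int_0^t\Theta(\eta_r)\,dr$, stopped at $\tau$, is a nonnegative local
supermartingale. By Fatou's lemma,
\begin{equation}
\EE\Big[\Psi(\eta_\tau)\exp\int_0^\tau\Theta(\eta_r)\,dr;\ \tau<\infty\Big]\le\EE\,\Psi(\eta_0).
\label{eq:supermart}
\end{equation}

\begin{remark}[The active phase is not empty]
Let $\bar w=\sum_yw(0,y)$. By concavity, the set of neurons with $\eta(x)>0$ dominates a
contact process with recovery rate $1$ and infection rates $w(x,y)f(\bar w)/\bar w$. By
Theorem~1(b) of Ref.~\cite{AthreyaSwart2010}, a hierarchical contact process whose infection
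rates decay geometrically in $k$ survives when these rates are multiplied by a large constant.
So for every $\sigma>0$ one has $\theta>0$ once $f$ is multiplied by a large constant.
\end{remark}

\section{Finite avalanches in the active phase}\label{sec:results}

\paragraph*{Physical picture.}
Suppose that an avalanche produces $s$ spikes inside a $k$-ball. It sends about $m_ks$ seeds
to the rest of the network, and each of them starts an infinite avalanche with probability
$\theta$. All of them fail with probability about $e^{-\theta m_ks}$. The ball itself must
then fall silent, which has probability about $e^{-\gamma n_k}$. A larger ball leaks less but
is harder to silence. The same competition between a volume and an escape rate gives the
Donsker--Varadhan law for stable processes among traps~\cite{DV1975} and the Lifshits tails
of the hierarchical Anderson model~\cite{KuttrufMuller2012}. In an ultrametric space, the
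smallest rate at which a spike can leak from a set of $v$ neurons is linear in $v$ between
$n_k$ and $n_{k+1}$. Sets of intermediate size therefore bring no advantage, and the optimum
is taken over whole balls.

\paragraph*{The rate function.}
Given $\gamma>0$, set
\begin{equation}
I(s)=\min_{k\in\mathbb Z}\big[\gamma p^{kN}+\theta c_\infty p^{-k\sigma}s\big]
=\gamma^{\frac{\sigma}{N+\sigma}}\,(\theta c_\infty s)^{\frac{N}{N+\sigma}}\;
\Upsilon\Big(\frac{\log_p(\theta c_\infty s/\gamma)}{N+\sigma}\Big),
\label{eq:I}
\end{equation}
where
\begin{equation}
\Upsilon(z)=\min_{k\in\mathbb Z}\big[p^{(k-z)N}+p^{-(k-z)\sigma}\big].
\label{eq:Upsilon}
\end{equation}
The function $\Upsilon$ has period $1$ and one corner per period. The minimum in
Eq.~\eqref{eq:I} is attained at $k$ if and only if $s_{k-1}\le s\le s_k$, where
\begin{equation}
s_k=\frac{\gamma\,(p^N-1)}{\theta\,c_\infty\,(1-p^{-\sigma})}\;p^{k(N+\sigma)} .
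\end{equation}
For this $k$ we have $I(s)\asymp n_k$ and $s\asymp n_k^{1+b}$.

\begin{theorem}[Sizes]\label{thm:size}
Assume \textup{(W)}, \textup{(F)} and $\theta>0$. Then the limit
$\gamma=\lim_{k\to\infty}n_k^{-1}\ln\EE T_k$ exists and lies in $(0,\kappa]$, and
\begin{equation*}
-\ln\PP(s<S<\infty)=(1+o(1))\,I(s),\qquad s\to\infty .
\end{equation*}
\end{theorem}

\begin{theorem}[Shape]\label{thm:shape}
Assume \textup{(W)}, \textup{(F)} and $\theta>0$. There is a constant $\rho_0>0$ with the
following property. Fix $\lambda,\varepsilon'\in(0,1)$ and $r\in\mathbb N$. Let $s\to\infty$
with $(1+\lambda)s_{k-1}\le s\le(1-\lambda)s_k$. Conditionally on $s<S<\infty$, with
probability tending to one there is a $k$-ball $B$ such that:
\begin{enumerate}
\item at least $(1-\varepsilon')S$ of the spikes are fired in $B$;
\item every $(k-r)$-ball inside $B$ holds at least $\rho_0\,n_{k-r}$ effective spikes at all
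times outside a set $\mathcal T$ with $\int_{\mathcal T}|\eta_t|\,dt\le\varepsilon'L$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Durations]\label{thm:duration}
Assume \textup{(W)}, \textup{(F)} and $\theta>0$. For all large $t$,
\begin{equation*}
c\,t^{\min(1,N/\sigma)}\le-\ln\PP(t<T<\infty)\le C\,t^{\min(1,N/\sigma)} .
\end{equation*}
\end{theorem}

The hypotheses (W), (F) and $\theta>0$ are in force from now on.

\section{Diminishing returns and a drift estimate}\label{sec:returns}

For the isolated process in $B_k$ and $0<h\le1$, define
\begin{equation*}
g_{k,h}(\eta)=\EE_\eta\,e^{-hX},\qquad U_{k,h}=-\ln g_{k,h},\qquad V=-\ln q .
\end{equation*}
The function $g_{k,h}$ is nonincreasing in $\eta$, $k$ and $h$. If $B_k$ is divided into
$j$-balls $D$, the graphical construction gives
\begin{equation}
U_{k,h}(\eta)\ge\sum_DU_{j,h}(\eta_D),
\label{eq:superadd}
\end{equation}
where $U_{j,h}$ is carried to $D$ by translation. We write
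$\nabla_xU(\eta)=U(\eta+\ee_x)-U(\eta)$.

\begin{lemma}[Diminishing returns]\label{lem:submod}
Let $U$ be $U_{k,h}$ or $V$. For every $x$, $\nabla_xU(\eta)$ is nonincreasing in $\eta$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:fkg}.
\end{proof}

Requiring a single spike to decay before anything else happens gives
$e^{-U(\ee_x)}\ge1/(2+\bar m)$. Therefore
\begin{equation}
0\le\nabla_xU\le\omega:=\ln(2+\bar m),\qquad U(\eta)\le|\eta|\,U(\ee_0)\le\omega|\eta|,\qquad
q(\eta+\eta')\ge q(\eta)\,q(\eta').
\label{eq:lipschitz}
\end{equation}
Conditioning on the first jump gives $\LL q=0$ and, for $B=B_k$ and $\eta$ supported in $B$,
\begin{equation}
\LL_B\,g_{k,h}=h\,(\#\eta)\,g_{k,h},\qquad \LL_B\,q\le m_k|\eta|\,q .
\label{eq:harmonic}
\end{equation}

\begin{lemma}[Drift estimate]\label{lem:drift}
Let $u=e^{-U}$ be $g_{k,h}$ or $q$. Let $B$ be a $k$-ball with $k\ge1$ (equal to $B_k$ if
$u=g_{k,h}$), and set $\Gamma_A(\eta)=\sum_{x\in A}f((w\eta)(x))\,(\nabla_xU(\eta))^2$.
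\begin{enumerate}
\item For $0<a<1$,
\begin{equation*}
\frac{\LL_B\,u^a}{u^a}\le a\,\frac{\LL_B\,u}{u}-c\,a(1-a)\,\Gamma_B .
\end{equation*}
For $u=q$ the same holds with $\LL$ and $\Gamma_\Lambda$.
\item Let $\chi$ be a random configuration in $B$ with $\EE\chi(x)=\varrho>0$ for all
$x\in B$. Then $\sum_{x\in B}\nabla_xU(\eta)\ge[\EE U(\chi)-U(\eta)]/\varrho$.
\item For all $x\in B$ except at most one, $f((w\eta)(x))\ge c\,w_k\min(|\eta_B|,n)$. If
$\sum_{x\in B}\nabla_xU(\eta)\ge nd\ge2\omega$, then
\begin{equation*}
\Gamma_B(\eta)\ge c\,d^2\,n^{-b}\min(|\eta_B|,n)\ge c\,d^2\,n^{-b}\,\#\eta_B .
\end{equation*}
\end{enumerate}
\end{lemma}
\begin{proof}
(1) A jump that changes $U$ by $z$ contributes its rate times
$\psi(z)=a(e^{-z}-1)-(e^{-az}-1)$ to $a\LL_Bu/u-\LL_Bu^a/u^a$. By concavity of the $a$th
power, $\psi\ge0$. For a birth we have $0\le z\le\omega$, and on this interval
$\psi'(z)=ae^{-z}(e^{(1-a)z}-1)\ge a(1-a)e^{-\omega}z$.

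(2) By monotonicity and Lemma~\ref{lem:submod},
$U(\chi)\le U(\eta+\chi)\le U(\eta)+\sum_x\chi(x)\nabla_xU(\eta)$. Take expectations.

(3) At most one neuron holds more than half of the spikes of $B$. Every other neuron of $B$
has input at least $w_k|\eta_B|/2$. Since $nw_k$ is bounded and $f(z)\ge cz$ on bounded
intervals, the first claim follows. The sum of $\nabla_xU$ over these neurons is at least
$nd/2$, so the sum of the squares is at least $nd^2/4$.
\end{proof}

The next lemma converts a lower bound on $U_{k,h}$ into a bound at a much smaller value of
$h$, that is, on a much longer time scale.

\begin{lemma}[Extending the time scale]\label{lem:extend}
Let $\chi$ and $\varrho$ be as in Lemma~\ref{lem:drift}, with $B=B_k$. Suppose that $0<a<1$,
$nd\ge2\omega$, $v\le\EE U_{k,h}(\chi)-\varrho nd$, and $0<h'\le h\le c_0(1-a)d^2n^{-b}$,
where $c_0>0$ is a sufficiently small constant of the model. Then
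\begin{equation*}
g_{k,h'}\le g_{k,h}^{\,a}+\frac{h}{h'}\,e^{-av}.
\end{equation*}
\end{lemma}
\begin{proof}
By Eq.~\eqref{eq:harmonic} and Lemma~\ref{lem:drift}, $\LL_Bg_{k,h}^a\le0$ where
$U_{k,h}\le v$, and $\LL_Bg_{k,h}^a\le h(\#\eta)e^{-av}$ elsewhere. The right-hand side $\Psi$
of the claim therefore satisfies $\LL_B\Psi\le h'(\#\eta)\Psi$, and $\Psi(0)\ge1$. The
isolated process dies out almost surely, so Eq.~\eqref{eq:supermart} with $\tau=T$ gives the
result.
\end{proof}

\section{The lifetime of an isolated ball}\label{sec:lifetime}

\begin{proposition}[Survival is decided locally]\label{prop:local}
For every $A>0$, $\limsup_{k\to\infty}g_{k,n_k^{-A}}(\ee_0)\le1-\theta$. Consequently
$\liminf_{k\to\infty}\PP(X_k>n_k^A)\ge\theta$ for every $A>0$.
\end{proposition}
\begin{proof}
\emph{Step 1: the time scale $n^b$.} Fix $K,\varepsilon>0$ and put $Y=Kn^b$. By
Eq.~\eqref{eq:totalrate}, $\LL_B|\eta|\le C_0\#\eta-|\eta|/2$. Stop the isolated process at
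the time $\tau$ when it dies or $\int\#\eta_t\,dt$ reaches $Y$. Dynkin's formula gives
$\EE\int_0^\tau|\eta_t|\,dt\le2+2C_0Y$. Hence
$\PP(X_k\le Y,\,L_k>Y/\varepsilon)\le C\varepsilon$ for large $k$. Together with
Eq.~\eqref{eq:noleak} and $m_kY\le CK$, this gives, for every $K_0$,
\begin{equation*}
\PP(K_0<X_k\le Y)\le C\varepsilon+e^{CK/\varepsilon}\,\PP(K_0<X<\infty).
\end{equation*}
The last term tends to $0$ as $K_0\to\infty$. Since $X_k\uparrow X$, we have
$\PP(X_k\le K_0)\to\PP(X\le K_0)\le1-\theta$. It follows that
$\limsup_k\PP(X_k\le Kn^b)\le1-\theta$ for every $K$. Therefore
\begin{equation}
\limsup_{k\to\infty}g_{k,\,u\,n_k^{-b}}(\ee_0)\le1-\theta\qquad\text{for every }u>0 .
\label{eq:step1}
\end{equation}

\emph{Step 2: iteration.} Fix $\varepsilon<\theta/4$ and a large integer $r_0$. Define
\begin{equation*}
J_i=n_{r_0+i},\qquad k_{i+1}=k_i+r_0+i,\qquad h_0=n_{k_1}^{-b}J_0^{-2},\qquad
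h_{i+1}=h_i\,e^{-\theta J_i/16},\qquad y_i=g_{k_i,h_i}(\ee_0).
\end{equation*}
By Eq.~\eqref{eq:step1} with $u=J_0^{-b-2}$, we can choose $k_0$ so that
$y_0\le1-\theta+\varepsilon$. For large $r_0$ we have
$e^{-\theta J_i/16}\le J_{i+1}^{-b}p^{-2N}$, so that $h_i\le n_{k_{i+1}}^{-b}J_i^{-2}$ for all
$i$.

Suppose that $y_i\le1-\theta/2$. Let $\chi$ have one uniformly placed spike in each of the
$J_i$ balls of radius $p^{k_i}$ inside $B_{k_{i+1}}$. By Eq.~\eqref{eq:superadd},
$U_{k_{i+1},h_i}(\chi)\ge\theta J_i/2$. For large $r_0$, Lemma~\ref{lem:extend} applies in
$B_{k_{i+1}}$ with $h=h_i$, $h'=h_{i+1}$, $\varrho n=J_i$, $d=\theta/4$, $v=\theta J_i/4$ and
$a=1-1/J_i$. Using $y^a\le y+1-a$ for $y\in[0,1]$, we obtain
\begin{equation*}
y_{i+1}\le y_i+J_i^{-1}+e^{-\theta J_i/16}.
\end{equation*}
The increments add up to less than $\varepsilon$ when $r_0$ is large. By induction,
$y_i\le1-\theta+2\varepsilon$ for all $i$.

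Finally, $k_i$ grows quadratically in $i$, while $\ln(1/h_i)$ grows exponentially. For large
$i$ and $k_i\le k<k_{i+1}$ we thus have $h_i\le n_k^{-A}$, and $g_{k,n_k^{-A}}(\ee_0)\le y_i$.
The second claim follows from $\PP(X_k\le n^A)\le e^{1/n}g_{k,n^{-A-1}}(\ee_0)$.
\end{proof}

Define $F_k(h)=-\ln\EE\,g_{k,h}(\xi_k)$. It is nondecreasing in $h$. Since $\xi_k=0$ with
probability $e^{-\kappa n}$, we have $F_k\le\kappa n$. Equation~\eqref{eq:superadd} gives
$F_{k+1}\ge p^NF_k$, and Jensen's inequality gives $\EE U_{k,h}(\xi_k)\ge F_k(h)$.

\begin{proposition}[The constant $\gamma$]\label{prop:gamma}
There is a $\gamma\in(0,\kappa]$ such that $F_k(n_k^{-A})/n_k\to\gamma$ for every $A\ge b+2$.
Moreover, $n_k^{-1}\ln\EE T_k\to\gamma$.
\end{proposition}
\begin{proof}
For large $k$, Lemma~\ref{lem:extend} applies with $\chi=\xi_k$, $h=n^{-b-2}$,
$d=1-a=n^{-1/2}$ and $v=F_k(h)-\kappa\sqrt n$. Averaging its conclusion over $\xi_k$ gives
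$e^{-F_k(h')}\le2e^{-av}/h'$. Hence
\begin{equation}
F_k(h')\ge F_k(n^{-b-2})-2\kappa\sqrt n-\ln(2/h'),\qquad 0<h'\le n^{-b-2}.
\label{eq:lowerh}
\end{equation}
Put $\gamma_k=F_k(n_k^{-b-2})/n_k\in[0,\kappa]$. Then
$\gamma_{k+1}\ge F_k(n_{k+1}^{-b-2})/n_k\ge\gamma_k-Cn_k^{-1/2}$. So $\gamma_k$ has a limit
$\gamma\ge\gamma_k-Cn_k^{-1/2}$, and by Eq.~\eqref{eq:lowerh} every $A\ge b+2$ gives the same
limit.

To see that $\gamma>0$, take $j=\lfloor k/4\rfloor$ and $h=n_k^{-b-2}$. For large $k$,
Proposition~\ref{prop:local} gives $g_{j,h}(\ee_0)\le1-\theta/2$, and so $F_j(h)\ge\theta/4$.
Thus $\gamma_k\ge F_j(h)/n_j\ge\theta n_k^{-1/4}/4$, which exceeds $Cn_k^{-1/2}$ for large
$k$. The statement about $\EE T_k$ is proved in Appendix~\ref{app:mean}.
\end{proof}

Since $T\le X$, we have $\EE e^{-hX}\le\PP(T\le t)+e^{-ht}$. Taking $h=n^{-b-2}$ and
$t=n^{b+4}$ shows that the isolated process in $B_k$, started from $\xi_k$, satisfies
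\begin{equation}
\PP\big(T\le n^{b+4}\big)\ge e^{-(\gamma+o(1))n}.
\label{eq:polydeath}
\end{equation}

\section{The cost of silencing a ball}\label{sec:silence}

Equation~\eqref{eq:polydeath} allows the ball a long time to die. Inside the infinite network
it would leak far too many seeds during that time. In this section we show that the ball can
nevertheless be silenced at the same exponential cost.

\subsection{Blocks}\label{sec:blocks}

Fix $\varepsilon\in(0,1/8)$. Given a large $k$, with $n=n_k$, set
\begin{equation}
\delta=\frac{b}{6+3b},\qquad j=\lfloor\delta k\rfloor,\qquad h=n^{-b-5},\qquad
g=g_{j,h},\qquad U=U_{j,h}.
\label{eq:blockparam}
\end{equation}
The $j$-balls are called \emph{blocks}; note that $n_j\le n^\delta$. By
Propositions~\ref{prop:local} and~\ref{prop:gamma} and monotonicity in $h$,
\begin{equation}
g(\ee_0)\le1-\theta+o(1),\qquad F_j(h)=(\gamma+o(1))\,n_j .
\label{eq:blockinput}
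\end{equation}
A block $D$ is \emph{ignited} in $\eta$ if $U(\eta_D)\ge(1-\varepsilon)\gamma n_j$. By
Eq.~\eqref{eq:lipschitz}, an ignited block satisfies
\begin{equation}
|\eta_D|\ge\gamma n_j/(2\omega).
\label{eq:dense}
\end{equation}
We use two functions of the configuration in a block,
\begin{equation*}
\varphi_0=(1-\varepsilon)\,g^{1-\varepsilon}+\varepsilon\,g^{\varepsilon},\qquad
\varphi_1=g^{1-\varepsilon}.
\end{equation*}
Both equal $1$ on an empty block. Let $\mathcal D_D\varphi(\eta)$ be the result of applying
$\LL$ to $\eta\mapsto\varphi(\eta_D)$ and dividing by $\varphi(\eta_D)$. Each jump affects one
block, so if $\Psi$ is a product over blocks, then $\LL\Psi/\Psi$ is the sum of these terms.

\begin{lemma}[Drift of a block]\label{lem:block}
The following holds for $k$ large, depending on $\varepsilon$, and
$\varphi\in\{\varphi_0,\varphi_1\}$. Always $\mathcal D_D\varphi\le h\,\#\eta_D$. Suppose that
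$D$ is not ignited and $0\le z\le n^{-\delta(2+b)}$. If $D$ is empty, suppose also that
$(w\eta)(x)\ge z$ on $D$. Then
\begin{equation*}
\mathcal D_D\varphi\le-(1-3\varepsilon)\,\theta\,f'(0)\,n_j\,z .
\end{equation*}
\end{lemma}
\begin{proof}
Input from outside $D$ only adds births, and $\varphi$ is nonincreasing. So
$\mathcal D_D\varphi\le\LL_D\varphi/\varphi$, and the first claim follows from
Eq.~\eqref{eq:harmonic} and Lemma~\ref{lem:drift}(1).

Let $D$ be nonempty and not ignited. By Eq.~\eqref{eq:blockinput}, parts (2) and (3) of
Lemma~\ref{lem:drift} apply with $\chi=\xi_j$ and $d=\varepsilon\gamma/(2\kappa)$. They give
$\LL_Dg^a\le-c_\varepsilon n_j^{-b}g^a$ for $a=\varepsilon$ and $a=1-\varepsilon$. This is
more than required, because $n_jz\le n^{-\delta}n_j^{-b}$.

Let $D$ be empty. Then $\mathcal D_D\varphi\le-(1-\varphi(\ee_0))\,n_jf(z)$. Here
$f(z)\ge(1-o(1))f'(0)z$ and $1-\varphi(\ee_0)\ge(1-\varepsilon)^2(1-g(\ee_0))$. Now use
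Eq.~\eqref{eq:blockinput}.
\end{proof}

\subsection{Silencing inside the infinite network}

Let $G_k=-\ln\EE\,q(\xi_k)$, so that $G_k\le\kappa n$ and $\EE V(\xi_k)\ge G_k$.

\begin{proposition}[Leakage does not raise the cost]\label{prop:silence}
$\limsup_{k\to\infty}G_k/n_k\le\gamma$.
\end{proposition}
\begin{proof}
Suppose that $G_k\ge(\gamma+4\lambda)n$ for some $\lambda>0$ and infinitely many $k$, and
consider only these $k$. Run the isolated process in $B=B_k$ from $\xi_k$. By
Eqs.~\eqref{eq:crowd} and~\eqref{eq:polydeath}, there is a constant $K$ such that
\begin{equation}
\mathcal E=\Big\{T\le n^{b+4},\ \sup_t|\eta_t|\le Kn\Big\}\qquad\text{satisfies}\qquad
\PP(\mathcal E)\ge e^{-(\gamma+o(1))n}.
\label{eq:E}
\end{equation}
Let $\nu(\eta)$ be the fraction of the blocks of $B$ that are not ignited, and set
\begin{equation*}
Z=n^{-b}\int_0^T\nu(\eta_t)\,|\eta_t|\,dt .
\end{equation*}
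We show that $\mathcal E$ is too unlikely both when $Z$ is large and when $Z$ is small. In both
steps the process is stopped when $|\eta_t|$ exceeds $Kn$.

\emph{Step 1: large $Z$.} Let $\Psi=\prod_{D\subset B}\varphi_1(\eta_D)$.
Lemma~\ref{lem:block}, with $z=w_k|\eta|\le Cn^{-b}$, gives
$\LL_B\Psi/\Psi\le hn-c_1n^{-b}\nu|\eta|$, where $c_1>0$ does not depend on $\varepsilon$. On
$\mathcal E$ we have $hnT\le1$. By Eq.~\eqref{eq:supermart}, Jensen's inequality and
Eq.~\eqref{eq:blockinput},
\begin{equation}
\EE\big[e^{c_1Z};\mathcal E\big]\le e\,\EE\Psi(\xi_k)\le e^{-[(1-\varepsilon)\gamma-o(1)]n}.
\label{eq:largeZ}
\end{equation}

\emph{Step 2: small $Z$.} Let $a=(\gamma+2\lambda)/(\gamma+3\lambda)$ and
$\nu_0=\lambda/(4\kappa\omega)$. By Eq.~\eqref{eq:harmonic} and Lemma~\ref{lem:drift}(1),
\begin{equation*}
\LL_Bq^a\le\big[m_k|\eta|-c_\lambda\Gamma_B\big]\,q^a ,
\end{equation*}
where $\Gamma_B$ is formed with $V$. We distinguish three cases.
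\begin{itemize}
\item If $V(\eta)>(\gamma+3\lambda)n$, the right-hand side is at most
$Cn\,e^{-(\gamma+2\lambda)n}$.
\item If $\nu>\nu_0$, it is at most $C_\lambda n^{-b}\nu|\eta|\,q^a$, where $C_\lambda$ does
not depend on $\varepsilon$.
\item If $V(\eta)\le(\gamma+3\lambda)n$ and $\nu\le\nu_0$, it is negative. Indeed,
Lemma~\ref{lem:drift}(2) gives $\sum_{x\in B}\nabla_xV\ge\lambda n/\kappa$. Discard the blocks
that are not ignited, and in each ignited block the exceptional neuron of
Lemma~\ref{lem:drift}(3). The sum over the remaining neurons is at least
$\lambda n/(2\kappa)$. By Eq.~\eqref{eq:dense}, each of them fires at rate at least
$cn_j^{-b}$. So $\Gamma_B\ge c_\lambda n\,n_j^{-b}$, whereas $m_k|\eta|\le Cn\,n^{-b}$.
\end{itemize}
In all cases $\LL_Bq^a\le C_\lambda n^{-b}\nu|\eta|\,q^a+Cn\,e^{-(\gamma+2\lambda)n}$.
Dynkin's formula, applied up to time $n^{b+4}$, gives
\begin{equation}
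\EE\big[e^{-C_\lambda Z};\mathcal E\big]\le\EE\,q(\xi_k)^a+Cn^{b+5}e^{-(\gamma+2\lambda)n}
\le e^{-[\gamma+2\lambda-o(1)]n}.
\label{eq:smallZ}
\end{equation}

\emph{Step 3: conclusion.} Split $\mathcal E$ according to whether $Z\le\lambda n/C_\lambda$.
Equations~\eqref{eq:largeZ} and~\eqref{eq:smallZ} give
\begin{equation*}
\PP(\mathcal E)\le e^{-[\gamma+\lambda-o(1)]n}
+e^{-[(1-\varepsilon)\gamma+c_1\lambda/C_\lambda-o(1)]n}.
\end{equation*}
For $\varepsilon\gamma<c_1\lambda/C_\lambda$ this contradicts Eq.~\eqref{eq:E}.
\end{proof}

\begin{lemma}[Arbitrary initial states]\label{lem:anystate}
For every $K$, $V(\eta)\le G_k+o(n)$ uniformly over $\eta$ supported in $B_k$ with
$|\eta|\le Kn$.
\end{lemma}
\begin{proof}
Let $t=\ln n$. The isolated process is at most $\eta'_r+\zeta_r$, where $\eta'_r$ consists of
the surviving initial spikes and is independent of $\zeta$. By Eqs.~\eqref{eq:noleak}
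and~\eqref{eq:lipschitz}, for any $K_1$,
\begin{equation*}
q(\eta)\ge e^{-m_k(K+K_1)nt}\;\EE\,e^{-\omega|\eta'_t|}\;
\EE\Big[q(\zeta_t);\ \sup_{r\le t}|\zeta_r|\le K_1n\Big].
\end{equation*}
The first factor is $e^{-o(n)}$. The second is at least $e^{-\omega K}$, by Jensen's
inequality. We have $\EE q(\zeta_t)\ge e^{-G_k}\ge e^{-\kappa n}$, so by Eq.~\eqref{eq:crowd}
the third is at least $e^{-G_k}/2$ when $K_1$ is large.
\end{proof}

\section{Avalanche sizes}\label{sec:sizes}

In this section we prove Theorem~\ref{thm:size}. The statement about $\gamma$ is contained in
Proposition~\ref{prop:gamma}. Throughout, $k$ is a minimizer in Eq.~\eqref{eq:I}, so that
$s\asymp n^{1+b}$.

\subsection{Lower bound}

\begin{lemma}[All the leaked seeds fail]\label{lem:leak}
Couple the avalanche with the isolated process $\eta^B$ in $B=B_k$. Let $\tau$ be a bounded
stopping time of $\eta^B$, and let $\mathcal A$ be an event determined by $\eta^B$ up to time
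$\tau$. Then
\begin{equation*}
\PP(\mathcal A,\ S<\infty)\ge
\EE\Big[q(\eta^B_\tau)\exp\Big(-\theta m_k\int_0^\tau|\eta^B_t|\,dt\Big);\ \mathcal A\Big].
\end{equation*}
\end{lemma}
\begin{proof}
Write $\eta=\eta^B+\chi$ and condition on the path of $\eta^B$. The candidates not accepted by
$\eta^B$ still form a Poisson process. So $\chi$ is a time-inhomogeneous Markov process with
unit decay rate, and by concavity its birth rate at $x$ is
\begin{equation*}
f\big((w\eta^B+w\chi)(x)\big)-1_{x\in B}\,f\big((w\eta^B)(x)\big)
\le f\big((w\chi)(x)\big)+1_{x\notin B}\,f'(0)\,(w\eta^B)(x).
\end{equation*}
We have $\LL q=0$ and $(1-\theta)q(\chi)\le q(\chi+\ee_x)\le q(\chi)$. Hence the drift of
$q(\chi_t)$ is at least $-\theta m_k|\eta^B_t|\,q(\chi_t)$, and
$\EE[q(\chi_\tau)\mid\eta^B]\ge\exp(-\theta m_k\int_0^\tau|\eta^B_t|\,dt)$. Conclude with the
strong Markov property and $q(\eta_\tau)\ge q(\eta^B_\tau)q(\chi_\tau)$.
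\end{proof}

Fix $\varepsilon\in(0,1)$. Let $\tau\le2s$ be the time at which $\eta^B$ dies or
$\int|\eta^B_t|\,dt$ reaches $(1+\varepsilon)s$. Let $\mathcal A$ be the event that $\eta^B$
has produced more than $s$ spikes by time $\tau$ and that $|\eta^B_\tau|\le Kn$. By
Proposition~\ref{prop:local}, the integral reaches $(1+\varepsilon)s$ with probability at
least $\theta-o(1)$. With probability tending to one, the first $\lfloor s\rfloor$ lifetimes
add up to less than $(1+\varepsilon)s$. With Eq.~\eqref{eq:crowd}, this gives
$\PP(\mathcal A)\ge\theta/2$ for a suitable $K$. Lemmas~\ref{lem:anystate} and~\ref{lem:leak}
now yield, since $\varepsilon$ is arbitrary,
\begin{equation}
-\ln\PP(s<S<\infty)\le G_k+\theta m_ks+o(n).
\label{eq:lowerbound}
\end{equation}
By Proposition~\ref{prop:silence}, the right-hand side is at most $(1+o(1))I(s)$.

\subsection{Upper bound}

We use the blocks of Sec.~\ref{sec:blocks}, now on all of $\Lambda$.

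\paragraph*{Regular avalanches.}
Define the event
\begin{equation*}
\mathcal R=\Big\{s<S\le2s,\quad(1-\varepsilon)s\le L\le3s,\quad
\sup_t|\eta_t|\le n^{1+3\delta}\Big\}.
\end{equation*}
We claim that
\begin{equation}
\PP\big(\{s<S\le2s\}\smallsetminus\mathcal R\big)\le\exp\big(-c_\varepsilon n^{1+\delta}\big).
\label{eq:irregular}
\end{equation}
Since $L$ is the sum of the first $S$ lifetimes, the condition on $L$ fails with probability
at most $e^{-c_\varepsilon s}$. Next, if $\#\eta_t$ reaches $n^{1+2\delta}$, at least
$n^{1+\delta}$ blocks are nonempty at that moment. By comparison with isolated blocks, the
conditional probability that $X\le3s$ is then at most $e^{3hs}(1-\theta/2)^{n^{1+\delta}}$.
Finally, while $\#\eta\le n^{1+2\delta}$, Eq.~\eqref{eq:totalrate} gives
\begin{equation*}
\LL\,(3/2)^{|\eta|}\le(3/2)^{|\eta|}\Big[\tfrac12C_0n^{1+2\delta}-\tfrac1{12}|\eta|\Big]
\le\exp\big(Cn^{1+2\delta}\big).
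\end{equation*}
So the probability that $|\eta_t|$ exceeds $n^{1+3\delta}$ during this period, and before time
$3s$, is at most $[2+3s\exp(Cn^{1+2\delta})](2/3)^{n^{1+3\delta}}$. Since $T\le X\le L$, this
proves Eq.~\eqref{eq:irregular}.

\paragraph*{A test function with memory.}
Let $A_t$ be the union of the blocks that are ignited at time $t$. Let
$R_t=\bigcup_{r\le t}A_r$ and $R=R_T$. The pair $(\eta_t,R_t)$ is a Markov process. Define
\begin{equation*}
\Psi_t=e^{(1-4\varepsilon)\gamma|R_t|}\prod_{D\subset R_t}\varphi_1\big((\eta_t)_D\big)
\prod_{D\not\subset R_t}\varphi_0\big((\eta_t)_D\big).
\end{equation*}
Then $\Psi_0\le1$ and $\Psi_T=e^{(1-4\varepsilon)\gamma|R|}$. On an ignited block
$g^{1-2\varepsilon}\le e^{-(1-3\varepsilon)\gamma n_j}$, so for large $k$
\begin{equation*}
e^{(1-4\varepsilon)\gamma n_j}\,\varphi_1\le\varepsilon\,g^\varepsilon\le\varphi_0 .
\end{equation*}
Adding a newly ignited block to $R_t$ can therefore only lower $\Psi$, and the drift of $\Psi$
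is at most the drift computed with $R_t$ frozen.

Apply Lemma~\ref{lem:block} with
\begin{equation*}
z=\sum_{y:\,\norm{x-y}>p^{k-j}}w(x,y)\,\eta(y),\qquad x\in D .
\end{equation*}
Since $k-j\ge j$, ultrametricity shows that $z$ does not depend on the choice of $x\in D$. If
$|\eta|\le n^{1+3\delta}$, then
$z\le w_{k-j}|\eta|\le Cn^{-b+\delta(4+b)}\le n^{-\delta(2+b)}$ for large $k$, by the choice of
$\delta$. Summing over the blocks, the drift of $\Psi$ divided by $\Psi$ is at most
\begin{equation*}
h\,\#\eta_t-(1-3\varepsilon)\,\theta\sum_y\eta_t(y)\,m\big(y,A_t\cup B_{k-j}(y)\big).
\end{equation*}
On $\mathcal R$ we have $hX\le3hs\to0$. Equation~\eqref{eq:supermart} thus gives
\begin{equation}
\EE\big[e^{(1-4\varepsilon)\mathcal K};\mathcal R\big]\le2,\qquad
\mathcal K=\gamma|R|+\theta\int_0^T\sum_y\eta_t(y)\,m\big(y,A_t\cup B_{k-j}(y)\big)\,dt .
\label{eq:cost}
\end{equation}
The two terms of $\mathcal K$ are the two costs of the physical picture, now for an avalanche
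of arbitrary shape.

\paragraph*{Optimizing over shapes.}
Let $H$ be the function on $[1,\infty)$ that equals $m_i$ at $n_i$, $i\ge0$, and is linear in
between. Its slope on $[n_{i-1},n_i]$ is $-f'(0)w_i$, so $H$ is decreasing and convex. Among
the sets $A\ni y$ of a given size, $m(y,A)$ is smallest when $A$ consists of the neurons
nearest to $y$. Hence $m(y,A)\ge H(|A|)$. Put
\begin{equation*}
v=|R|+n_{k-j},\qquad Q(v)=\gamma v+\theta sH(v).
\end{equation*}
Since $n_{k-j}=o(n)$, on $\mathcal R$ we have
\begin{equation}
\mathcal K\ge\gamma|R|+\theta LH(v)\ge(1-\varepsilon)\,Q(v)-o(n).
\label{eq:KQ}
\end{equation}
The piecewise linear function $Q$ attains its minimum at one of the $n_i$, and so
$\min Q=(1+o(1))I(s)$. As $\varepsilon$ is arbitrary, Eqs.~\eqref{eq:irregular},
\eqref{eq:cost} and~\eqref{eq:KQ} give
\begin{equation*}
\PP(s<S\le2s)\le e^{-(1-o(1))I(s)} .
\end{equation*}
Apply this bound at $2^is$ and sum over $i\ge0$. Because
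$I(2^is)\ge\max\{1,c\,2^{i/(1+b)}\}\,I(s)$, the sum is at most $e^{-(1-o(1))I(s)}$. This
completes the proof of Theorem~\ref{thm:size}.\hfill$\square$

Comparing the upper bound with Eq.~\eqref{eq:lowerbound} at $s=s_k$ gives
$\liminf G_k/n_k\ge\gamma$. With Proposition~\ref{prop:silence}, this proves that
\begin{equation}
G_k/n_k\to\gamma .
\label{eq:Glimit}
\end{equation}
Silencing a ball thus has the same cost per neuron in the infinite network as in isolation.

\section{The shape of a large finite avalanche}\label{sec:shape}

In this section we prove Theorem~\ref{thm:shape}. We take $\varepsilon$ small in terms of
$\lambda$, $\varepsilon'$ and $r$.

\paragraph*{The cost is nearly minimal.}
Since $I(2s)\ge(1+c)I(s)$, Theorem~\ref{thm:size} shows that $S\le2s$ with conditional
probability tending to one. We have $(1-4\varepsilon)(1+10\varepsilon)>1$. So by
Theorem~\ref{thm:size} and Eqs.~\eqref{eq:irregular} and~\eqref{eq:cost}, the event
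$\mathcal R\cap\{\mathcal K\le(1+10\varepsilon)I(s)\}$ also has conditional probability tending
to one. We work on this event. By Eq.~\eqref{eq:KQ}, $Q(v)\le Q(n)+C\varepsilon n$ and
\begin{equation}
\int_0^T\sum_y\eta_t(y)\Big[m\big(y,A_t\cup B_{k-j}(y)\big)-H(v)\Big]dt\le C\varepsilon n .
\label{eq:excess}
\end{equation}

\paragraph*{The volume.}
The slopes of the convex function $Q$ to the left and to the right of $n=n_k$ are
$\gamma(1-s/s_{k-1})+o(1)\le-\gamma\lambda/2$ and $\gamma(1-s/s_k)+o(1)\ge\gamma\lambda/2$.
Therefore
\begin{equation}
|v-n|\le C\varepsilon n/\lambda .
\label{eq:volume}
\end{equation}

\paragraph*{The ball.}
For a pair $(y,t)$, let $u$ be the number of neurons of $B_k(y)$ that do not belong to
$A_t\cup B_{k-j}(y)$. The latter set has at most $v-n+u$ neurons outside $B_k(y)$. Hence
\begin{equation*}
m\big(y,A_t\cup B_{k-j}(y)\big)\ge m_k+f'(0)\big[u\,w_k-(v-n+u)\,w_{k+1}\big],\qquad
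H(v)\le m_k+f'(0)\,w_k|v-n| .
\end{equation*}
Since $w_{k+1}/w_k\to p^{-N-\sigma}<1$, the bracket in Eq.~\eqref{eq:excess} is at least
$w_k(cu-C|v-n|)$. Also $Lw_k\asymp1$. So the mean of $u$ under the probability measure
$\eta_t(y)\,dt/L$ is at most $C\varepsilon n/\lambda$.

Call $(y,t)$ \emph{good} if $u\le C\sqrt\varepsilon\,n/\lambda$. By Markov's inequality, the
good pairs have measure at least $1-\sqrt\varepsilon$. For a good pair, $R$ covers more than
three quarters of $B_k(y)$. By Eq.~\eqref{eq:volume}, $|R|<3n/2$, so only one $k$-ball $B$ has
this property. Thus $y\in B$ for every good pair.

If $(y,t)$ is good and $\varepsilon$ is small, then at least half of the blocks of each
$(k-r)$-ball in $B$ are ignited at time $t$. With Eq.~\eqref{eq:dense}, this proves part~2,
with $\rho_0=\gamma/(4\omega)$.

For part~1, note that the spikes fired outside $B$ have total lifetime at most
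$\sqrt\varepsilon L\le3\sqrt\varepsilon\,s$. At most $3\varepsilon^{1/4}s$ of them live longer
than $\varepsilon^{1/4}$. Among the first $2s$ lifetimes, at most $4\varepsilon^{1/4}s$ are
shorter than $\varepsilon^{1/4}$, except on an event of probability $e^{-c_\varepsilon s}$,
which is negligible compared with $\PP(s<S<\infty)$. So at most $7\varepsilon^{1/4}S$ spikes
are fired outside $B$.\hfill$\square$

\section{Durations and the small-world threshold}\label{sec:durations}

In this section we prove Theorem~\ref{thm:duration}.

\paragraph*{Upper bound on the probability.}
Let $\eta\neq0$ and $v=V(\eta)\ge-\ln(1-\theta)>0$. By Eq.~\eqref{eq:Glimit}, we can choose
$k$ with $n\asymp v$, $G_k\ge\gamma n/2$, $v\le\gamma n/4$ and $\gamma n/(4\kappa)\ge2\omega$.
Apply parts (2) and (3) of Lemma~\ref{lem:drift} in every $k$-ball, with $\chi$ a translate of
$\xi_k$ and $d=\gamma/(4\kappa)$. Since $|\eta|\ge v/\omega$, summing over the balls gives
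$\Gamma_\Lambda\ge c\,n^{-b}\min(|\eta|,n)\ge c\,v^{1-b}$. Hence
\begin{equation}
\LL\,q^{1/2}\le-c\,V^{1-b}\,q^{1/2}\qquad\text{for }\eta\neq0 .
\label{eq:sqrtq}
\end{equation}
If $b\le1$, the factor $V^{1-b}$ is bounded below, and
$\PP(t<T<\infty)=\EE[q(\eta_t);T>t]\le\EE[q(\eta_t)^{1/2};T>t]\le e^{-ct}$.

If $b>1$, let $\tau$ be the first time at which $V$ exceeds $t^{1/b}$. By the strong Markov
property, $\PP(\tau<\infty,\,T<\infty)\le\exp(-t^{1/b})$. Before $\tau$ we have
$V^{1-b}\ge t^{1/b-1}$, so Eq.~\eqref{eq:sqrtq} gives
$\PP(\tau>t,\ t<T<\infty)\le\exp(-ct^{1/b})$.

\paragraph*{Lower bound on the probability.}
The first spike survives alone until time $t$ with probability at least $e^{-(1+\bar m)t}$.
So $\PP(t<T<\infty)\ge(1-\theta)e^{-(1+\bar m)t}$, which settles the case $b\le1$.

For $b>1$, choose $k$ with $n\asymp t^{1/b}$. Apply Lemma~\ref{lem:leak} with $\tau=t$ and
$\mathcal A=\{T_k>t,\ \sup_{r\le t}|\eta^B_r|\le Kn\}$. Since $X_k\le nT_k$,
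Proposition~\ref{prop:local} and Eq.~\eqref{eq:crowd} give $\PP(\mathcal A)\ge\theta/2$ for a
suitable $K$. Therefore
$\PP(t<T<\infty)\ge(\theta/2)\exp(-\omega Kn-m_kKnt)\ge\exp(-Ct^{1/b})$.\hfill$\square$

The threshold $\sigma=N$ comes from the quantity $n_km_k\asymp p^{k(N-\sigma)}$, the total rate
at which an active ball leaks. The same quantity underlies the small-world estimate of
Ref.~\cite{ZG}. For $\sigma>N$ it decreases with $k$, so a long finite avalanche can lower its
leakage by occupying a large ball.

\section{Discussion and open problems}\label{sec:discussion}

\paragraph*{Reading the architecture from avalanche sizes.}
Under (W) and (F), the size tail in the active phase determines two structural parameters. Its
stretching exponent gives $\sigma/N$. The ratio of successive corners gives $p^{N+\sigma}$, and
hence the branching number $p^N$. The firing rate and the short-distance couplings affect only
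the scale and the phase of the oscillation. The events concerned are rare, however, and we
have not estimated how large $s$ must be for the asymptotics to be accurate.

\paragraph*{The corners.}
At $s=s_k$, the function $Q$ is constant to leading order between $n_k$ and $n_{k+1}$. Any
number of sibling $k$-balls then has the same leading cost. Which number is selected depends on
lower-order terms that our method does not resolve. For the same reason,
Theorem~\ref{thm:shape} does not say whether the selected ball contains the first spike.

\paragraph*{Sharp asymptotics for durations.}
Theorem~\ref{thm:duration} gives only the order of the logarithm. For $\sigma>N$ we conjecture
that $-\ln\PP(t<T<\infty)$ is asymptotic to
$\min_k[\gamma p^{kN}+\theta\rho\,c_\infty p^{k(N-\sigma)}t]$, where $\rho$ is the stationary
density of effective spikes.

\paragraph*{The critical point.}
All our results hold at fixed parameters with $\theta>0$. They do not determine the
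log-periodic terms at criticality, which is the setting of the question raised in
Ref.~\cite{ZG}. It would be interesting to find how $\gamma$ behaves near the transition, and
how the rate function $I$ joins the critical power law.

\appendix

\section{Proof of Lemma~\ref{lem:submod}}\label{app:fkg}

We use the FKG inequality~\cite{FKG1971} in the following form. Let $B$ be finite, and let
$\mu$ be a probability measure on $\mathbb N^B$ with
$\mu(\zeta\vee\zeta')\mu(\zeta\wedge\zeta')\ge\mu(\zeta)\mu(\zeta')$. Then bounded
nondecreasing functions have nonnegative covariance under $\mu$. The theorem is stated for
finite distributive lattices, and this version follows by truncation.

Let $B=B_k$, and let $\mathcal C$ be the class of positive nonincreasing functions $u$ on
$\mathbb N^B$ such that
\begin{equation}
u(\eta+\ee_x+\ee_y)\,u(\eta)\ge u(\eta+\ee_x)\,u(\eta+\ee_y)
\label{eq:class}
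\end{equation}
for all $\eta$, $x$ and $y$, including $x=y$. Equivalently, $u(\eta+\chi)/u(\eta)$ is
nondecreasing in $\eta$ for each configuration $\chi$. The class is closed under products and
under positive pointwise limits. It contains $1$ and $e^{-\epsilon h\#\eta}$ for $\epsilon>0$.

Let $P_\epsilon$ be the following transition kernel. Each spike is kept with probability
$e^{-\epsilon}$, and each $z\in B$ receives a Poisson number of new spikes with mean
$\epsilon f((w\eta)(z))$, all independently. We claim that
$P_\epsilon\mathcal C\subset\mathcal C$.

Fix $\eta$, $x$ and $y$, and let $\zeta$ have the law $P_\epsilon(\eta,\cdot)$, which is a
product measure. Let $\chi_x$ consist of a spike at $x$, present with probability
$e^{-\epsilon}$, and of independent Poisson numbers of spikes with means
\begin{equation*}
\epsilon\big[f\big((w\eta)(z)+w(z,x)\big)-f\big((w\eta)(z)\big)\big],\qquad z\in B .
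\end{equation*}
Define $\chi'_y$ in the same way, with $\zeta$, $\chi_x$ and $\chi'_y$ independent. Then
$\zeta+\chi_x$ has the law $P_\epsilon(\eta+\ee_x,\cdot)$, so $P_\epsilon u$ is nonincreasing.
Because $f$ is concave, $\zeta+\chi_x+\chi'_y$ stochastically dominates
$P_\epsilon(\eta+\ee_x+\ee_y,\cdot)$. For $u\in\mathcal C$ it follows that
\begin{equation*}
P_\epsilon u(\eta+\ee_x+\ee_y)\ge\EE\,u(\zeta+\chi_x+\chi'_y)
\ge\EE\big[u(\zeta)\,r_x(\zeta)\,r_y(\zeta)\big],\qquad
r_x(\zeta)=\frac{\EE[u(\zeta+\chi_x)\mid\zeta]}{u(\zeta)} .
\end{equation*}
The functions $r_x$ and $r_y$ are bounded and nondecreasing. The law of $\zeta$, weighted by
$u$ and normalized, satisfies the FKG condition. Hence
\begin{equation*}
\EE[u\,r_x\,r_y]\;\EE[u]\ge\EE[u\,r_x]\;\EE[u\,r_y]
=P_\epsilon u(\eta+\ee_x)\;P_\epsilon u(\eta+\ee_y),
\end{equation*}
which proves Eq.~\eqref{eq:class} for $P_\epsilon u$.

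Consequently $(e^{-\epsilon h\#}P_\epsilon)^{\lfloor t/\epsilon\rfloor}1\in\mathcal C$. From
each state, $P_\epsilon$ performs a given single birth or decay with probability $\epsilon$
times its rate, up to $O(\epsilon^2)$, and any other change with probability $O(\epsilon^2)$.
The isolated process does not explode, so the discrete chain converges to it as
$\epsilon\to0$. The functions above therefore converge to
$\EE_\eta\exp(-h\int_0^t\#\eta_r\,dr)$. Letting $t\to\infty$ gives $g_{k,h}\in\mathcal C$.

On a bounded time interval the full process visits finitely many neurons. So the value of $X$
for the isolated process in $B_k$ increases to its value for the full process, and
$q=\lim_{h\to0}\lim_{k\to\infty}g_{k,h}$. Thus $q$ also satisfies
Eq.~\eqref{eq:class}.\hfill$\square$

\section{The mean lifetime of an isolated ball}\label{app:mean}

In this appendix we prove that $n^{-1}\ln\EE T_k\to\gamma$, where
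$\gamma=\lim F_k(n^{-b-2})/n$.

\emph{Lower bound.} Let $0<\varepsilon<\gamma$ and $h'=e^{-(\gamma-\varepsilon)n}$. By
Eq.~\eqref{eq:lowerh}, $F_k(h')\ge1$ for large $k$. Equation~\eqref{eq:lipschitz} and Jensen's
inequality give
\begin{equation*}
1\le\EE U_{k,h'}(\xi_k)\le\kappa n\,U_{k,h'}(\ee_0)\le\kappa n\,h'\,\EE X_k
\le\kappa n^2h'\,\EE T_k .
\end{equation*}

\emph{Upper bound.} Divide time into cycles, until extinction. In each cycle, first wait until
all the spikes present at its beginning have decayed, and then wait a further time $n^{b+4}$.
The first waiting time is independent of the new candidates, so the state at its end is
stochastically dominated by $\xi_k$. By Eq.~\eqref{eq:polydeath}, which uses only the first
part of Proposition~\ref{prop:gamma}, each cycle ends in extinction with conditional
probability at least $e^{-(\gamma+o(1))n}$. The mean number of cycles is thus at most
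$e^{(\gamma+o(1))n}$.

The first waiting time of a cycle has conditional mean at most the number of spikes at its
beginning. This number is $1$ for the first cycle. For a later cycle it has mean at most
$\kappa n$, given the history up to the start of the previous cycle. Hence
$\EE T_k\le1+(\kappa n+n^{b+4})\,e^{(\gamma+o(1))n}$.\hfill$\square$

\end{document}
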